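# Large Covariance Matrices: The Attainable Error under Independent Non-Normal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurately the covariance matrix of $N$ variables can be estimated from $T$ observations when $N/T$ tends to a positive limit $c$. The variables are arbitrary unknown linear combinations of $N$ independent components, whose common distribution $\mu$ has eight moments. The covariance matrix has bounded eigenvalues and no other structure.

The first part reduces the question to maximizing a penalized relative entropy of $\mu$ over one scalar. If $\mu$ has no singular continuous part, the maximizer determines the asymptotic minimax mean squared error, up to an arbitrarily small relative change in $c$ and a factor that does not depend on $\mu$. The second part constructs an estimator that is not told $\mu$ and reaches this bound as a tuning constant decreases. It is defined by a nonconvex program. The third part draws consequences for the same class of distributions. Consistent estimation is possible if $c$ is below the total mass of the atoms of $\mu$, and impossible if $c$ is above it. For small $c$, the error is of order $c/J$ when $\mu$ has finite Fisher information $J$, and of order $c^2$ when $\mu$ is a centered exponential.

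## 1 Introduction

### 1.1 Overview

Ledoit (1994) showed that the mean squared error of the sample covariance matrix is of order $N/T$. He conjectured that no estimator is consistent when this ratio does not vanish. He also stressed that the limiting sample spectrum is insensitive to the shape of the distribution.

As a worst-case statement the conjecture is right, since normal data already force it. It leaves open what a statistician facing non-normal data wants to know: for a given distribution, how small can the error be made? We answer this question for linear combinations of independent and identically distributed (iid) components. The shape of the distribution turns out to change the error by an unbounded factor.

In the first part, we attach to the component distribution a number $\sigma(c)$, which we call its resolution. For distributions with eight moments and no singular continuous part, the asymptotic minimax error lies between multiples of $\sigma((1-\delta)c)^2$ and $\sigma((1+\delta)c)^2$, for every $\delta\in(0,1)$. The multiples depend only on $\delta$ and $c$.

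In the second part, we construct the estimator. It looks for $N$ portfolios whose returns are as non-normal as possible, and charges an explicit penalty for data mining.

In the third part, we compute the resolution in several cases. This gives a sharp threshold for consistency, shows that a version of the threshold survives for smooth distributions, and yields rates faster than $N/T$.

The three parts occupy Sections 2, 3 and 4. Section 5 concludes. Appendix A develops the entropy inequalities, and Appendix B proves the theorems.

### 1.2 Comparison with Existing Literature

Linear shrinkage (Ledoit, 1994; Ledoit and Wolf, 2004) and nonlinear shrinkage (Ledoit and Péché, 2011; Ledoit and Wolf, 2012) keep the sample eigenvectors. Their limiting losses do not depend on the component distribution. Recent refinements, such as Li, Li and Wang (2026) and Lewis (2026), stay in this class. We optimize over all estimators.

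Separating components by their non-normality is the principle of independent component analysis (Comon, 1994). Chen and Bickel (2006) obtain efficiency for fixed $N$. Auddy and Yuan (2023) show, under moment and kurtosis conditions, that $T$ of order $N$ suffices to estimate the mixing matrix, and find minimax rates over such classes. Our bounds hold distribution by distribution, need no kurtosis condition, and locate thresholds in $N/T$ exactly.

Spielman, Wang and Wright (2012) identify sparse components as the sparsest vectors in the row space of the data. Kabashima et al. (2016) predict by the replica method that parameter counting gives the threshold for sparse dictionary learning. For a square dictionary and one atom at zero, our threshold agrees with theirs.

With a known design matrix, much more is available. Wu and Verdú (2012) tie compressed sensing thresholds to information dimension. Reeves and Pfister (2019) and Barbier et al. (2019) compute Bayes errors in regression from scalar potentials. Our criterion is modeled on those potentials. In our problem there is no known design, since all $N^2$ mixing coefficients are unknown.

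Bickel, Kur and Nadler (2018) and Montanari and Zhou (2022) study how non-normal a data-mined projection of normal data can look. The latter obtain entropy and information dimension bounds, which are the closest precedents for Proposition 1. We need such a bound for non-normal data, at every distance from the true components.

The proofs borrow two devices. One is Gaussian randomization of a fitted vector, from PAC-Bayesian analysis (Catoni, 2007). The other is Föllmer's drift representation of entropy (see Lehec, 2013).

## 2 The Attainable Error

### 2.1 Model

**Assumption 1** *The observations are the columns of $X=A\Xi$. The matrix $A$ is $N\times N$, nonrandom and invertible. The $N\times T$ matrix $\Xi$ has iid entries from a fixed distribution $\mu$ with mean zero, variance one and finite eighth moment.*

**Assumption 2** *As $T\to\infty$, $N/T\to c\in(0,\infty)$.*

Both assumptions are maintained throughout. The covariance matrix is $\Sigma=AA'$, and the sample covariance matrix is $\tilde\Sigma=XX'/T$. Ledoit's Assumption 4 is the special case where the columns of $A$ are orthogonal.

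We use his norm $\|M\|^2=\mathrm{tr}(MM')/N$, with inner product $\circ$. The operator norm is $\|\cdot\|_{op}$, and $|\cdot|$ is the Euclidean norm of a vector.

**Definition 1** *The minimax error is*
$$R_T=\inf_{\hat\Sigma}\ \sup_{\|A\|_{op}\le1}\mathrm E\|\hat\Sigma-\Sigma\|^2,$$
*where the estimators may depend on $\mu$. Its lower and upper limits are $\underline R$ and $\overline R$.*

### 2.2 Resolution

Let $\xi$ have distribution $\mu$. Let $Z$ denote a standard normal variable independent of everything else, and $\gamma$ its distribution. Write $K(\cdot\Vert\cdot)$ for relative entropy and $h$ for differential entropy. If $V$ has distribution $\nu$, put
$$D_\nu(\theta)=K\big(\sqrt{1-\theta^2}\,V+\theta Z\ \big\Vert\ \gamma\big),\qquad 0<\theta\le1,$$
and abbreviate $D=D_\mu$. This is the non-normality that survives blurring at scale $\theta$. The function $D$ is continuous and nonincreasing, and $0\le D(\theta)\le\log(1/\theta)$.

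**Definition 2** *Let $\sigma(c;\theta_0)$ be the largest maximizer over $[\theta_0,1]$ of*
$$D(\theta)+c\log\theta. \tag{1}$$
*The resolution $\sigma(c)$ is the limit of $\sigma(c;\theta_0)$ as $\theta_0\downarrow0$.*

Thus $\sigma(c)$ is the largest maximizer of (1) over $(0,1]$ if there is one, and zero otherwise. It equals one when $c\ge1$.

The criterion balances a cost against a benefit. Locating a portfolio of $N$ assets to precision $\theta$ costs $N\log(1/\theta)$ units of information, or $c\log(1/\theta)$ per observation. If the portfolio isolates one component to that precision, each observation pays back $D(\theta)$.

### 2.3 Main Result

**Theorem 1** *Suppose that $\mu$ has no singular continuous part. For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$ and $c$, such that*
$$\frac1C\,\sigma\big((1-\delta)c\big)^2\ \le\ \underline R\ \le\ \overline R\ \le\ C\,\sigma\big((1+\delta)c\big)^2 .$$

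Because $C$ does not depend on $\mu$, the theorem compares distributions with one another. Because $\delta$ is arbitrary, it gives the exact concentration at which the limiting error leaves zero.

The lower bound comes from a more flexible statement.

**Theorem 2** *Let $\delta\in(0,1)$ and $\beta>0$. Suppose that the singular part of $\mu$, atoms included, has mass at most $(1-\delta)c$. Suppose that $\sigma_0\in(0,1]$ satisfies $\sigma_0^2\le\beta c$ and*
$$D(\theta)-D(\sigma_0)\le(1-\delta)c\,\log(\sigma_0/\theta)\qquad\text{for all }\theta\le\sigma_0 . \tag{2}$$
*Then $\underline R\ge\sigma_0^2/C$, where $C$ depends only on $\delta$ and $\beta$.*

The proof uses only matrices $A$ with condition number at most 16. Their columns need not be orthogonal. Our upper bounds therefore cover Ledoit's Assumption 4, but we do not claim the lower bounds for that smaller class.

## 3 An Estimator That Exploits Non-Normality

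### 3.1 Construction

Fix $\delta\in(0,1)$ and a floor $\theta_0\in(0,1)$, and put $\lambda=\delta^2/20$. For an $N\times N$ matrix $B$, let $Y=BX$ and $\Omega=YY'/T$. Let $\nu_i$ be the empirical distribution of the $i$th row of $Y$. Call $B$ *feasible* if, for all $i\ne j$,
$$\Omega_{ii}=1,\qquad|\Omega_{ij}|\le T^{-1/6},\qquad\lambda I\preceq\Omega\preceq5I,\qquad\frac1T\sum_t|Y_{it}|^3\le\frac1{\theta_0}.$$
Let $(\hat B,\hat\theta)$ maximize
$$\min_i D_{\nu_i}(\theta)+\Big(1+\frac\delta2\Big)\frac NT\log\theta \tag{3}$$
over feasible $B$ and $\theta\in[\theta_0,1]$. The feasible set is compact and the objective is continuous, so a measurable maximizer exists whenever the set is nonempty.

Define $\hat\Sigma=(\hat B'\hat B)^{-1}$ if $\hat\theta^2\le N/T$. Otherwise, or if no $B$ is feasible, define $\hat\Sigma=\tilde\Sigma$.

It is essential not to impose $\Omega=I$, which would return $\tilde\Sigma$. The true components have spurious sample correlations. The estimator gains by recovering these correlations and then discarding them.

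### 3.2 Accuracy

The danger is that a search over $N$ weights can manufacture non-normality. The next result limits how much.

Let $\eta=1/\log\log N$. The *diffuse part* of a vector $w$ consists of its entries with $|w_j|\le\eta$, and $s(w)$ denotes its Euclidean norm. Let $\nu_w$ be the empirical distribution of the entries of $w'\Xi$.

**Proposition 1** *Fix $\kappa\in(0,1)$, $v_+\ge1$ and $\varepsilon>0$. With probability tending to one, the following holds for all $\theta\in[\theta_0,1]$ and all $w$ such that $|w|\le v_+$, $\int y^2d\nu_w=1$ and $\int|y|^3d\nu_w\le1/\theta_0$:*
$$D_{\nu_w}(\theta)\le D\Big(\frac{\kappa q}{v_+}\Big)+\frac{c}{1-\kappa^2}\log\frac q\theta+\varepsilon,\qquad\text{where } q^2=\theta^2+(1-\theta^2)s(w)^2. \tag{4}$$

A portfolio that scores as well as the true components must therefore have a small diffuse part. This is enough to estimate $\Sigma$, even if the components are not individually identified.

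**Theorem 3** *Suppose that $(1+\delta)c<1$ and $\theta_0<1/\mathrm E|\xi|^3$. With probability tending to one, simultaneously for all invertible $A$,*
$$\big\|A^{-1}\hat\Sigma A'^{-1}-I\big\|^2\le C\min\big\{c,\ \sigma((1+\delta)c;\theta_0)^2\big\}, \tag{5}$$
*where $C$ depends only on $\delta$. Moreover, for every $c>0$,*
$$\overline R\le C\min\big\{c,\ \sigma((1+\delta)c)^2\big\}.$$

Here $\mu$ may have a singular continuous part. Bound (5) puts no restriction on the eigenvalues of $\Sigma$, so a pervasive market factor is allowed. The eigenvalues of $A^{-1}\hat\Sigma A'^{-1}$ are the ratios of estimated to true variance for $N$ mutually uncorrelated portfolios.

## 4 Application to Particular Distributions

### 4.1 Consistency

**Theorem 4** *Let $p$ be the total mass of the atoms of $\mu$.*

*(a) If $c<p$, then $R_T\to0$. More generally, this holds if $c<\limsup_{\theta\downarrow0}D(\theta)/\log(1/\theta)$.*

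*(b) If $c$ exceeds the mass of the singular part of $\mu$, then $\underline R>0$.*

*In particular, if $\mu$ has no singular continuous part, the threshold for consistent estimation is $c=p$.*

For components with a density, the conjecture holds at every concentration. For discrete components, consistent estimation is possible at every $c<1$.

The limit superior in (a) is one minus the lower information dimension of $\mu$ (see Wu and Verdú, 2012). Atoms are thus not necessary. The standardized Cantor distribution allows consistency for $c<1-\log2/\log3$.

### 4.2 Quiet Periods

The threshold does not rest on exact ties in the data.

**Theorem 5** *Let $\mu$ consist of finitely many atoms, of total mass $p>0$, and a possibly empty part with bounded density. Let the components be distributed as $\sqrt{1-\tau^2}\,\xi+\tau Z$, with $0<\tau\le1$. Then $\underline R$ and $\overline R$ are of order $\tau^2$ if $c<p$, and of order one if $c>p$. The implied constants depend on $\mu$ and $c$, but not on $\tau$.*

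One example is a mixture of two centered normals, in which each component independently has the low volatility $\tau$ with probability $p$. If the quiet periods of a component outnumber the assets by a fixed proportion, the error is governed by the low volatility.

### 4.3 Small Concentrations

**Theorem 6** *(a) There is an absolute constant $C$ with the following property. If $\mu$ has finite Fisher information $J$ for location, then for all $c$ below a positive number depending on $\mu$,*
$$\frac{c}{CJ}\le\underline R\le\overline R\le\frac{Cc}{J}.$$

*(b) If $\mu$ is a standardized gamma distribution with shape $\alpha\in(0,2)$, then $\underline R$ and $\overline R$ are of order $c^{2/\alpha}$ as $c\downarrow0$.*

Ledoit compares $N$ variables observed $T$ times to one variable observed $n=T/N$ times. In these examples the comparison survives, but the relevant one-dimensional problem is the estimation of location. Its classical squared errors are $1/(nJ)$ and $n^{-2/\alpha}$ (Ibragimov and Has'minskii, 1981). The sample covariance matrix plays the role of the sample mean, and shares its inefficiency.

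## 5 Conclusion

Several questions remain open. We have no polynomial-time algorithm for (3), and the results of Auddy and Yuan (2023) suggest that none exists in general. Our constants are not sharp. We do not settle the boundary case $c=p$, or the threshold for singular continuous distributions. When $A$ is known to have orthogonal columns, parameter counting suggests the larger threshold $\min(1,2p)$, which we have not proved.

Within the model studied here, the sample spectrum has the same limit for all component distributions, but the attainable error varies without bound. One scalar maximization gives its order, in the sense of Theorem 1, and tells when it vanishes.

# Appendices

## A Entropy Inequalities

### A.1 Mathematical Tools

We use the following standard facts. Mutual information is $I(\cdot\,;\cdot)$, Fisher information is $J(\cdot)$, and mmse is the minimum mean squared Euclidean error.

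**F1.** $K(Q\Vert P)=\sup_g\{\int g\,dQ-\log\int e^g dP\}$. On the line, smooth compactly supported $g$ suffice. Relative entropy is convex and jointly lower semicontinuous, and measurable maps decrease it. It is superadditive over coordinates when $P$ is a product. It dominates twice the squared total variation distance. A sequence at bounded relative entropy from a tight sequence is tight.

**F2** (Stam, 1959). For independent $V_j$ and $\sum a_j^2=1$,
$$h\Big(\sum a_jV_j\Big)\ge\sum a_j^2h(V_j),\qquad J\Big(\sum a_jV_j\Big)\le\sum a_j^2J(V_j).$$
The derivative of $h(V+sZ)$ with respect to $s^2$ is $J(V+sZ)/2$.

**F3.** For $s>0$, $h(V+sZ)$ is jointly continuous in $s$ and in the distribution of $V$, under weak convergence with convergence of second moments. If $V$ has a bounded density and finite variance, then $h(V+sZ)\to h(V)$ as $s\downarrow0$.

**F4** (Guo, Shamai and Verdú, 2005). Let $n\sim\mathcal N(0,vI)$ be independent of a square integrable vector $a$ and of data $\mathcal D$. Then
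$$\mathrm{mmse}(a\mid\mathcal D,a+n)\le2v\,I(a;a+n\mid\mathcal D)\le\mathrm{mmse}(a\mid\mathcal D).$$

**F5** (Bai and Yin, 1993). Consider an $m\times n$ matrix of iid $\mu$ entries, with $m/n\to y\in(0,\infty)$. Its largest singular value, divided by $\sqrt n$, tends to $1+\sqrt y$ in probability. If $y<1$, its smallest one, divided by $\sqrt n$, tends to $1-\sqrt y$.

For $\theta<1$ and $s=\theta/\sqrt{1-\theta^2}$, the definition of $D$ gives
$$D(\theta)=h(\gamma)+\tfrac12\log(1+s^2)-h(\xi+sZ). \tag{6}$$

### A.2 The Cost of Steering Noise

Normal noise destroys non-normality. Lemma 1 says that steering the noise to prevent this costs almost as much relative entropy as it saves.

**Lemma 1** *Let $U$ have a distribution $\nu$ with finite second moment, and let $Y$ be jointly distributed with it. Let $0<r\le1$, $0<\kappa<1$, and*
$$\mathcal C=\mathrm E\,K\big(\mathrm{Law}(Y\mid U)\ \big\Vert\ \mathcal N(\sqrt{1-r^2}\,U,\ r^2)\big).$$
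*Then $K(Y\Vert\gamma)\le D_\nu(\kappa r)+\mathcal C/(1-\kappa^2)$.*

*Proof.* The case $r=1$ follows from convexity. Otherwise write $r^2=1-e^{-t}$ and $\rho=1-\kappa^2$. Let
$$P_sf(x)=\mathrm Ef\big(e^{-s/2}x+\sqrt{1-e^{-s}}Z\big),$$
with generator $Lf=(f''-xf')/2$.

Take $g$ smooth and compactly supported, and put $u(s,x)=\log P_{t-s}e^g(x)$. Let $G_0=U$ and
$$dG_s=(b_s-G_s/2)\,ds+dB_s,\qquad b_s=\partial_xu(s,G_s),$$
where $B$ is an independent Brownian motion. The drift $b$ is bounded. Since $\partial_su+Lu+(\partial_xu)^2/2=0$, Itô's formula gives
$$\mathrm Eu(0,U)=\mathrm Eg(G_t)-\tfrac12\int_0^t\mathrm Eb_s^2\,ds. \tag{7}$$

Fix $\varepsilon>0$ and set $\ell(s)=\varepsilon+\kappa^2(t-s)$. Let $V_s=e^{-\ell/2}G_s+\sqrt{1-e^{-\ell}}Z$, with density $f_s$ relative to $\gamma$. For a test function $\varphi$, differentiating $\mathrm E\,P_{\ell(s)}\varphi(G_s)$ gives
$$\frac d{ds}\mathrm E\varphi(V_s)=\rho\,\mathrm EL\varphi(V_s)+e^{-\ell/2}\,\mathrm E[b_s\varphi'(V_s)].$$
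Let $\psi_s=(\log f_s)'(V_s)$. It follows that
$$\frac d{ds}K(V_s\Vert\gamma)=-\frac\rho2\mathrm E\psi_s^2+e^{-\ell/2}\mathrm E[b_s\psi_s]\le\frac{\mathrm Eb_s^2}{2\rho}.$$
The differentiation is legitimate because $V_s$ has bounded second moment and an independent normal summand of variance at least $1-e^{-\varepsilon}$. In particular, $\log f_s$ is smooth with at most quadratic growth.

Since $1-e^{-\kappa^2t}\ge\kappa^2r^2$, we have $K(V_0\Vert\gamma)\le D_\nu(\kappa r)$. Integrate over $s$, let $\varepsilon\downarrow0$, and use lower semicontinuity:
$$\rho K(G_t\Vert\gamma)\le\rho D_\nu(\kappa r)+\tfrac12\int_0^t\mathrm Eb_s^2\,ds.$$
With (7) and F1, this yields
$$\mathrm Eu(0,U)\le\rho D_\nu(\kappa r)+\rho\log\int e^{g/\rho}d\gamma.$$
F1, applied conditionally on $U$, gives $\mathrm Eg(Y)\le\mathcal C+\mathrm Eu(0,U)$. Combine the last two inequalities, divide by $\rho$, and take the supremum over $g$. □

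**Lemma 2** *Let $U$ and $U^*$ have the same distribution, with finite variance and finite entropy. For $s>0$,*
$$\mathcal C:=\mathrm E\,K\big(\mathrm{Law}(U^*\mid U)\ \Vert\ \mathcal N(U,s^2)\big)\ \ge\ h(U+sZ/2)-h(U).$$

*Proof.* For square integrable $Y$, apply Lemma 1 to $(\varepsilon U/\sqrt{1-\varepsilon^2r^2},\ \varepsilon Y)$ with parameter $\varepsilon r$, and let $\varepsilon\downarrow0$. By F3,
$$h(U+\kappa rZ)\le h(Y)+\frac1{1-\kappa^2}\mathrm E\,K\big(\mathrm{Law}(Y\mid U)\Vert\mathcal N(U,r^2)\big). \tag{8}$$

Assume $\mathcal C<\infty$ and let $M=(U+U^*)/2+sZ/2$. Write $[Y|V]$ for $\mathrm E\,K(\mathrm{Law}(Y\mid V)\Vert\mathcal N(V,s^2/2))$.

Given $(U,U^*)$, the variable $M$ is distributed as the midpoint of a Brownian bridge. The chain rule and convexity therefore give
$$\mathcal C\ge[M|U]+[U^*|M].$$
Expanding the entropies shows that $[U^*|M]=[M|U^*]+h(M)-h(U)$.

Now apply (8) with $r^2=s^2/2$ and $\kappa^2=1/2$, once from $U$ and once from $U^*$, and average:
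$$h(U+sZ/2)\le h(M)+[M|U]+[M|U^*]\le\mathcal C+h(U).\qquad\square$$

### A.3 Reduction to One Dimension

Let $t^*$ be uniform on $\{1,\dots,T\}$ and independent of everything else.

**Lemma 3** *For each $T$, let $\omega_t=(\zeta_t,\phi_t)$, $t\le T$, be iid under $P$. Here $\phi_t\sim\mu^{\otimes n}$ is independent of the scalar $\zeta_t$, whose distribution converges weakly to $\nu_0$. Let $Q$ be a joint distribution of $\omega=(\omega_t)$ and a vector $u\in\mathbb R^n$. Suppose that:*

*(i) $K(Q_\omega\Vert P)=o(T)$;*

*(ii) $K(Q\Vert P\otimes\Pi)\le T\Lambda+o(T)$ for some probability distribution $\Pi$;*

*(iii) $|u|\to q>0$ and $\max_j|u_j|\to0$ in $Q$-probability.*

*Then, under $Q$ and along a subsequence, $(\zeta_{t^*},\phi_{t^*}'u)$ converges in distribution to a pair $(U,\Delta)$ with $U\sim\nu_0$ and*
$$\mathrm E\,K\big(\mathrm{Law}(\Delta\mid U)\Vert\mathcal N(0,q^2)\big)\le\Lambda.$$

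*Proof.* Superadditivity and convexity give
$$K(Q_{\omega_{t^*}}\Vert P_{\omega_1})\le K(Q_\omega\Vert P)/T\to0. \tag{9}$$
Hence $\zeta_{t^*}$ converges to $\nu_0$. The same argument, conditionally on $u$, gives
$$T\,K(Q_{\omega_{t^*},u}\Vert P_{\omega_1}\otimes Q_u)\le K(Q\Vert P\otimes Q_u)\le K(Q\Vert P\otimes\Pi).$$
Under $P_{\omega_1}\otimes Q_u$, Lindeberg's theorem shows that $(\zeta_1,\phi_1'u)$ converges to $\nu_0\otimes\mathcal N(0,q^2)$. Tightness and the bound now follow from F1. □

The argument for (9) also shows the following. After conditioning on an event of probability $e^{-o(T)}$, a randomly chosen member of an iid sample of size $T$ keeps its distribution, up to $o(1)$ in total variation.

### A.4 Atoms

**Lemma 4** *Let $\mu=p_1\mu_1+(1-p_1)\mu_2$.*

*(a) If $\mu_2$ has a bounded density, or $p_1=1$, then $D(\theta)\le p_1\log(1/\theta)+O(1)$.*

*(b) If $\mu_1$ has finite support, then $D(\theta)\ge p_1\log(1/\theta)-O(1)$.*

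*Proof.* It suffices to use (6) with $s\le1$. For (a), concavity of entropy gives $h(\xi+sZ)\ge p_1h(sZ)+(1-p_1)h(\mu_2)$. For (b), the entropy of a finite mixture is at most the average entropy plus the entropy of the weights. Hence $h(\xi+sZ)\le p_1h(sZ)+O(1)$. □

## B Proofs

### B.1 Theorem 1

The upper bound is part of Theorem 3. For the lower bound we may assume that $\sigma_0=\sigma((1-\delta)c)$ is positive. It then maximizes $D(\theta)+(1-\delta)c\log\theta$ over $(0,1]$, so (2) holds.

This criterion is bounded above. By Lemma 4(b), every finite set of atoms has mass at most $(1-\delta)c$, and hence so does the singular part. Apply Theorem 2 with $\beta=1/c$. □

### B.2 Theorem 2

Let $k=\lceil(1-\delta/2)N\rceil$ and $c'=(1-\delta/2)c$. Let $\Phi$ be a $T\times k$ matrix of iid $\mu$ entries, with rows $\phi_t'$. It is always observed, and all information quantities are conditional on it.

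**Step 1: a regression with blurred errors.** Fix $\varepsilon>0$. Let $y=\zeta+\Phi a$, where $a\sim\mathcal N(0,\sigma_0^2I/k)$ and the $\zeta_t$ are iid with distribution $\mu*\mathcal N(0,\varepsilon^2)$. Put $s_1=\sigma_0e^{-2(\beta+2)/\delta}$. We claim that every sequence of estimators satisfies
$$\Pr(|\hat a-a|\le s_1/4)\to0. \tag{10}$$

Let $H(s)=h(\zeta_1+sZ)$. For $0<s\le\sigma_0$,
$$H(\sigma_0)-H(s)\le(1-\delta)c\log(\sigma_0/s)+(\beta+1)c. \tag{11}$$
Indeed, blurring lowers Fisher information, so by F2 the left side is at most $h(\xi+\sigma_0Z)-h(\xi+sZ)$. By (6) and the monotonicity of $D$, this is at most $\sigma_0^2/2+D(s/\sqrt2)-D(\sigma_0)$. Now apply (2).

Put $\Lambda_0=H(\sigma_0)-H(0)$, which is finite. Let $i(a,y)$ be the logarithm of the ratio of the posterior to the prior density of $a$. Let $f_0$ and $f$ be the densities of $\zeta_1$ and $\zeta_1+\sigma_0Z$.

The marginal density of $y$ given $\Phi$ exceeds $e^{-\sqrt T}\prod_tf(y_t)$, except with probability at most $e^{-\sqrt T}$. Outside that event,
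$$i(a,y)\le\sum_t\log f_0(\zeta_t)-\sum_t\log f(y_t)+\sqrt T=T\Lambda_0+o_P(T).$$
The last step is the law of large numbers given $a$. It applies because $\log f_0$ and $\log f$ grow at most quadratically, and $\phi_t'a$ is asymptotically $\mathcal N(0,\sigma_0^2)$ with bounded fourth moment.

Draw $a^*$ from the posterior, independently of $a$ given the data, and set $u=a-a^*$. Then $(a^*,y,\Phi)$ is distributed as $(a,y,\Phi)$. In particular, $\zeta+\Phi u$ is distributed as $\zeta$. By Jensen's inequality, the square of the probability in (10) is at most $\Pr(|u|\le s_1/2)$.

Suppose that the latter does not vanish. Split $[0,s_1/2]$ into $N$ equal intervals and pass to a subsequence. We obtain events $\mathcal F$, of probability at least of order $1/N$, on which the following hold uniformly:
$$|u|\to s\le s_1/2,\qquad\max_j|u_j|\to0,\qquad|a^*|\to\sigma_0,\qquad i(a^*,y)\le T\Lambda_0+o(T).$$
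On $\mathcal F$, the conditional density of $u$ given $(a,\zeta,\Phi)$ is at most
$$(2\pi e\sigma_0^2/k)^{-k/2}e^{T\Lambda_0+o(T)}.$$
A ball of radius $r$ has volume at most $(2\pi er^2/k)^{k/2}$. If $s=0$, then $\Pr(\mathcal F)$ would be smaller than any exponential. Hence $s>0$.

Let $Q$ be the distribution of $(\zeta,\Phi,u)$ given $\mathcal F$, and let $\Pi=\mathcal N(0,s^2I/k)$. The density bound shows that Lemma 3 applies with $\Lambda=\Lambda_0-c'\log(\sigma_0/s)$. By the remark after that lemma, both $U$ and $U+\Delta$ are distributed as $\zeta_1$.

Lemma 2 gives $H(s/2)-H(0)\le\Lambda$. With (11),
$$c'\log(\sigma_0/s)\le H(\sigma_0)-H(s/2)\le(1-\delta)c\log(\sigma_0/s)+(\beta+2)c.$$
This forces $s\ge s_1$, a contradiction. So (10) holds. Note that $s_1$ does not depend on $\varepsilon$.

**Step 2: removing the blur.** In this step $\xi$ is a vector of $T$ iid $\mu$ variables. Let $a=a_1+a_2$, with $a_1,a_2$ independent $\mathcal N(0,\sigma_0^2I/k)$. Let
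$$y=\xi+\Phi a,\qquad y^\varepsilon=y+\varepsilon e,\qquad e\sim\mathcal N(0,I_T).$$
We show that $m_T=\mathrm{mmse}(a\mid y)$ has lower limit at least $s_1^2/16$.

Truncating the density of the absolutely continuous part, write $\mu=p_1\mu_1+(1-p_1)\mu_2$. Here $p_1\le(1-7\delta/8)c$, and $\mu_2$ has a bounded density or is absent. Let $\mathcal A$ be the set of $t$ for which $\xi_t$ is drawn from $\mu_1$, and $\Phi_{\mathcal A}$ the corresponding rows of $\Phi$.

With probability tending to one, $\mathcal A$ has at most $(1-3\delta/4)N$ elements. By F5 there is a constant $C_0$ such that the event
$$\mathcal G=\big\{\|\Phi\|_{op}\le C_0\sqrt T,\quad\Phi_{\mathcal A}\Phi_{\mathcal A}'\succeq(T/C_0^2)I\big\}$$
has probability tending to one. Condition on $\mathcal G$ for the rest of this step. This loses nothing, because $m_T$ is at least $\Pr(\mathcal G)$ times the conditional mmse, and (10) survives the conditioning.

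The vector $2a_1=a+(a_1-a_2)$ is $a$ plus independent noise of variance $2\sigma_0^2/k$ per coordinate. By F4,
$$
\begin{aligned}
\frac k{4\sigma_0^2}\big[\mathrm{mmse}(a\mid y^\varepsilon,a_1)-\mathrm{mmse}(a\mid y)\big]
&\le I(a;a_1\mid y^\varepsilon)-I(a;a_1\mid y)\\
&=I(a_1;e\mid y^\varepsilon)\\
&\le I(e;\ \xi+\Phi a_2+\varepsilon e).
\end{aligned} \tag{12}
$$
By (10), applied to $a_2$, the first mmse is at least $s_1^2/16-o(1)$.

Revealing $\mathcal A$ can only increase the last term of (12), because $\mathcal A$ is independent of $e$. Put
$$v=\Phi_{\mathcal A}'(\Phi_{\mathcal A}\Phi_{\mathcal A}')^{-1}e_{\mathcal A},\qquad d=e-\Phi v.$$
Then $d$ vanishes on $\mathcal A$, and
$$\xi+\Phi a_2+\varepsilon e=(\xi+\varepsilon d)+\Phi(a_2+\varepsilon v).$$
Given $\mathcal A$ and $\Phi$, we have $\mathrm E|v|^2\le C_0^2$, and each $d_t$ is normal with variance at most $C_1^2=1+C_0^4$. Given $e$ as well, the vectors $\xi+\varepsilon d$ and $a_2+\varepsilon v$ are independent. Hence the last term of (12) is at most
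$$\frac{kC_0^2\varepsilon^2}{2\sigma_0^2}+T\big[h(V+C_1\varepsilon Z)-h(V)\big],\qquad V\sim\mu_2,$$
where the second term is omitted if $\mu_2$ is absent. Divide by $k$, let $T\to\infty$, and then let $\varepsilon\downarrow0$ using F3. This proves the claim.

**Step 3: back to the covariance matrix.** Let $\Gamma$ be $(N-k)\times k$, with independent rows distributed as $a'$ in Step 2. Set
$$A=\frac14\begin{pmatrix}I&0\\ \Gamma&I\end{pmatrix}.$$
The lower left block of $\Sigma$ is $\Gamma/16$. The first $k$ rows of $X$ reveal a design $\Phi$. Given $\Phi$, the other rows are independent copies of the regression in Step 2. The Bayes error for $\Sigma$ is therefore at least $(N-k)m_T/(256N)$.

With probability tending to one, $\|\Gamma\|_{op}\le3$, and then $\|A\|_{op}\le1$. In Definition 1 we may restrict attention to estimators with $\|\hat\Sigma\|\le1$. Since $\mathrm E\|\Sigma\|^4$ is bounded, the complementary event contributes $o(1)$ to their Bayes error. Thus $\underline R\ge\delta s_1^2/2^{13}$. □

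### B.3 Proposition 1

Suppose that (4) fails with probability bounded away from zero along a subsequence. Select a violating pair $(w,\theta)$ measurably. The set $\mathcal J=\{j:|w_j|>\eta\}$ has at most $v_+^2/\eta^2$ elements. The permitted distributions $\nu_w$ form a weakly compact set.

Partition the failure event according to the set $\mathcal J$, the values of $w_{\mathcal J}$, $s(w)$ and $\theta$ to within $1/N$, and the position of $\nu_w$ among at most $N$ cells of vanishing diameter. There are $e^{o(N)}$ pieces, so one of them, $\mathcal F$, has probability $e^{-o(N)}$.

On $\mathcal F$, the set $\mathcal J$ is fixed, and $w_{\mathcal J}$ is within $1/N$ of a fixed vector $\bar w$. Along a further subsequence, $\theta$, $q$, $|w|$ and $\nu_w$ converge uniformly on $\mathcal F$. From now on $\theta$, $q$ and $\nu$ denote the limits. Let $v^2$ be the limit of $\theta^2+(1-\theta^2)|w|^2$, so that $q\le v\le v_+$.

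The third moment bound ensures that $\nu$ has second moment one. By F3, the left side of (4) converges to $K(Y\Vert\gamma)$, where $Y=\sqrt{1-\theta^2}\,V+\theta Z$ and $V\sim\nu$.

Let $n$ be the number of indices outside $\mathcal J$, and let $G\sim\mathcal N(0,I_n/n)$ be independent of the data. Define
$$\zeta_t=\sqrt{1-\theta^2}\,\bar w'\Xi_{\mathcal J,t},\qquad\phi_t=\Xi_{\mathcal J^c,t},\qquad u=\sqrt{1-\theta^2}\,w_{\mathcal J^c}+\theta G.$$
We may assume that the unconditional distribution of $\zeta_t$ converges. Let $Q$ be the joint distribution given $\mathcal F$, and let $\Pi=\mathcal N(0,q^2I_n/n)$. The formula for the relative entropy of two normal distributions gives
$$K(Q\Vert P\otimes\Pi)\le\log\frac1{\Pr(\mathcal F)}+n\log\frac q\theta+o(N).$$
Conditions (i) and (iii) of Lemma 3 hold by construction. The lemma therefore applies with $\Lambda=c\log(q/\theta)$, and yields a pair $(U,\Delta)$.

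Given the data and $t^*$, the variable $G'\phi_{t^*}$ is normal with variance $|\phi_{t^*}|^2/n$. By (9), this variance tends to one in probability. Moreover,
$$\zeta_{t^*}+\phi_{t^*}'u=\sqrt{1-\theta^2}\,w'\Xi_{\cdot t^*}+\theta G'\phi_{t^*}+o_P(1).$$
Hence $U+\Delta$ is distributed as $Y$.

Put $r=q/v$. Then $U/v=\sqrt{1-r^2}\,U_1$, where the distribution $\nu_1$ of $U_1$ is a weak limit of distributions of sums $\sum a_j\xi_j$ with $\sum a_j^2=1$. If $r=1$, take $U_1\sim\mu$ independent of $\Delta$. By F2 and lower semicontinuity, $D_{\nu_1}\le D$.

Since $\mathrm EY^2=1$, rescaling $Y$ cannot lower its relative entropy to $\gamma$. Lemma 1 now gives
$$K(Y\Vert\gamma)\le K(Y/v\,\Vert\,\gamma)\le D\Big(\frac{\kappa q}{v_+}\Big)+\frac c{1-\kappa^2}\log\frac q\theta.$$
This contradicts the failure of (4) on $\mathcal F$. □

### B.4 Theorem 3

Here $C$ denotes constants depending only on $\delta$. Let $S=\Xi\Xi'/T$ and $v_+=\lambda^{-1/2}$, and define $\kappa$ by $1/(1-\kappa^2)=1+\delta/4$. Put
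$$c_1=(1+\delta/2)c,\qquad\Psi(\theta)=D(\theta)+c_1\log\theta,\qquad\sigma_+=\sigma((1+\delta)c;\theta_0).$$
Let $\Psi^*$ be the maximum of $\Psi$ over $[\theta_0,1]$. The statements below hold on an event that depends only on $\Xi$ and has probability tending to one.

**Step 1: the true components are feasible.** Since $(1-\sqrt c)^2>\delta^2/16$, F5 places the eigenvalues of $S$ in a fixed compact subinterval of $(\lambda,5)$. The Marcinkiewicz–Zygmund inequality, with eight moments and a union bound, gives
$$\max_{i,j}|(S-I)_{ij}|\le T^{-1/5},\qquad\max_i\Big|\frac1T\sum_t|\Xi_{it}|^3-\mathrm E|\xi|^3\Big|=o(1).$$
By Hoeffding's inequality, the empirical distributions of the rows of $\Xi$ converge to $\mu$ uniformly over rows.

Hence $A^{-1}$, with its rows rescaled so that $\Omega_{ii}=1$, is feasible. By F3, the maximum of (3) is at least $\Psi^*-o(1)$.

**Step 2: the diffuse parts are small.** Let $W=\hat BA$, so that $\Omega=WSW'$. The eigenvalues of $WW'$ lie in $[\lambda/5,5/\lambda]$, and each row $w$ of $W$ has $|w|\le v_+$. Apply Proposition 1 to $w$ and $\hat\theta$, with $\varepsilon=c/2$, and write $\rho=\kappa q/v_+$. We obtain
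$$\Psi^*-c\le\Psi(\rho)+c_1\log\frac{v_+}\kappa-\frac{\delta c}4\log\frac q{\hat\theta}. \tag{13}$$

We claim that $q\le C\min(\hat\theta,\sigma_+)$. This is immediate if $\rho<\theta_0$. Otherwise $\Psi(\rho)\le\Psi^*$, so (13) gives $q\le C\hat\theta$. Because $q\ge\hat\theta$, it also gives $\Psi(\rho)\ge\Psi(\sigma_+)-Cc$. The definition of $\sigma_+$ implies
$$\Psi(\rho)+\frac{\delta c}2\log\rho\le\Psi(\sigma_+)+\frac{\delta c}2\log\sigma_+ .$$
Therefore $\rho\le C\sigma_+$, which proves the claim.

It follows that $\hat\theta\le C\sigma_+$, and that $s(w)\le C\hat\theta$ for every row. For the second assertion, use the definition of $q$ when $\hat\theta^2\le1/2$, and $s(w)\le v_+$ otherwise.

**Step 3: $W$ is nearly orthogonal.** Write $W=W_1+W_0$, where $W_0$ collects the entries of absolute value at most $\eta$. By Step 2, $\|W_0\|\le C\hat\theta$. Each row and column of $W$ has Euclidean norm at most $C$. Hence each row and column of $W_1$ has absolute sum at most $C/\eta$.

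Let $g(x)=e^{-1}-e^{-x}$ and $M=g(W_1W_1')$. On $[0,\infty)$ we have $|g|\le1$ and $g(x)^2\le g(x)(x-1)$. The exponential series gives
$$\frac1N\sum_{i,j}|M_{ij}|\le1+e^{C/\eta^2}=N^{o(1)}.$$
Now expand
$$W_1W_1'-I=(\Omega-I)-W_1(S-I)W_1'-W_0SW'-WSW_0'+W_0SW_0'.$$
The entries of the first two terms are $O(T^{-1/6})$, so their inner products with $M$ vanish in the limit. For the last term, use $\|M\|_{op}\le1$. Thus
$$\|M\|^2\le M\circ(W_1W_1'-I)\le C\|M\|\,\|W_0\|+5\|W_0\|^2+o(1),$$
and so $\|M\|\le C\hat\theta+o(1)$.

The function $x\mapsto g(x^2)$ is 1-Lipschitz. The ordered singular values of a matrix are 1-Lipschitz in the Frobenius norm. Hence $\|g(WW')\|\le\|M\|+\|W_0\|$. Since $|x-1|\le C|g(x)|$ on the spectrum of $WW'$,
$$\|WW'-I\|\le C\hat\theta+o(1).$$

**Step 4: conclusion.** If $\hat\theta^2\le N/T$, then $A^{-1}\hat\Sigma A'^{-1}=(W'W)^{-1}$. Steps 2 and 3 give (5).

If $\hat\theta^2>N/T$, Step 2 shows that $c\le C\sigma_+^2$. The left side of (5) is then $\|S-I\|^2$, which is at most $Cc$ by F5. So (5) holds again.

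Finally, suppose that $\|A\|_{op}\le1$. Then $\|\hat\Sigma-\Sigma\|^2$ is at most the left side of (5). Truncating the eigenvalues of $\hat\Sigma$ at one cannot increase this loss, and bounds it by one. Take expectations and let $\theta_0\downarrow0$ to obtain the bound on $\overline R$. If $(1+\delta)c\ge1$, that bound is trivial, because the resolution is one, $c\ge1/2$ and $R_T\le1$. □

### B.5 Theorem 4

By Lemma 4(b), the limit superior in (a) is at least $p$. Choose $\delta$ so that $(1+\delta)c$ is below it. The criterion (1) at this concentration is unbounded above, so the resolution is zero. Theorem 3 gives (a).

For (b), choose $\delta$ and a decomposition as in Lemma 4(a) with $p_1<(1-\delta)c$. The criterion at concentration $(1-\delta)c$ tends to $-\infty$ as $\theta\downarrow0$, so it has a positive maximizer $\sigma_0$. Apply Theorem 2. □

### B.6 Theorem 5

By Lemma 4, $D_\mu(\theta)=p\log(1/\theta)+O(1)$. For the blurred distribution, the non-normality at scale $\theta$ is $D_\mu(\bar\theta)$, where $\bar\theta^2=1-(1-\theta^2)(1-\tau^2)$. The criterion at concentration $c_\pm=(1\pm\delta)c$ is therefore
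$$c_\pm\log\theta-p\log\max(\theta,\tau)+O(1),$$
uniformly in $\theta$ and $\tau$.

Choose $\delta$ so that $c_-$ and $c_+$ lie strictly on the same side of $p$. All maximizers are then of order $\tau$ if $c<p$, and of order one if $c>p$. Apply Theorem 1. □

### B.7 Theorem 6

Let $J_\theta=J(\sqrt{1-\theta^2}\,\xi+\theta Z)$. Differentiating (6) gives
$$-\theta D'(\theta)=\frac{\theta^2}{1-\theta^2}(J_\theta-1). \tag{14}$$
If $\mu$ is not normal, then $J_\theta>1$ for $\theta<1$. So $D$ is strictly decreasing, and $\sigma(c)\to0$ as $c\downarrow0$. Whenever $0<\sigma(c)<1$, expression (14) equals $c$ at $\theta=\sigma(c)$. We take $\delta=1/2$ throughout.

(a) By F2, (14) is at most $\theta^2J$. Hence (2) holds with $\sigma_0^2=c/(2J)$, and Theorem 2 with $\beta=1$ gives the lower bound.

If $J\le4$, the upper bound follows from $\overline R\le Cc$. If $J>4$, lower semicontinuity of Fisher information gives $J_\theta-1\ge J/2$ for small $\theta$. Then $\sigma(3c/2)^2\le3c/J$ for small $c$, and Theorem 3 applies.

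(b) Let $V$ have the gamma density $f(x)\propto x^{\alpha-1}e^{-x}$. We claim that $J(V+sZ)$ is of order $s^{\alpha-2}$ as $s\downarrow0$.

For the lower bound, use $J(V+sZ)\ge(\mathrm E\varphi')^2/\mathrm E\varphi^2$, with $\varphi(x)=(s-x)_+$ evaluated at $V+sZ$. The two expectations are of order $s^\alpha$ and $s^{2+\alpha}$.

For the upper bound, let $\chi(x)=\min\{1,(x/s-1)_+\}^2$. Convexity of Fisher information gives
$$J(V+sZ)\le\int\frac{((f\chi)')^2}{f\chi}+\frac1{s^2}\int f(1-\chi)=O(s^{\alpha-2}).$$

Thus (14) is of order $\theta^\alpha$ near zero. The criterion (1) increases near zero, so $\sigma(c)$ is positive, and it is of order $c^{1/\alpha}$. In particular, $\sigma(c/2)^2\le c$ for small $c$. Theorem 2 with $\beta=1$ and Theorem 3 complete the proof. □
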